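# Counting path-following steps by the volume of containing ellipsoids

Claude

*Autonomous unpublished manuscript*

We describe a path-following algorithm whose number of steps is governed by volume instead of dimension. Consider a linear or semidefinite program of order $n$ in $m$ variables, with normalized data and an optimal solution in the unit ball. If the $\varepsilon$-solutions fill a fraction $e^{-\Lambda}$ of the ball, the algorithm produces a $2\varepsilon$-solution within $(\sqrt{\Lambda J}+J)\ln^{O(1)}n$ Newton steps, where $J=\ln(2m/\varepsilon)$. The center-of-gravity method takes $O(\Lambda)$ steps, and the best barriers take about $\sqrt m\,J$.

For strictly feasible linear programs started near the central path, we also bound the iterations needed to identify the optimal partition by the shrinkage of $n$ of the $2n$ axes of the Ye–Todd ellipsoid. This removes a factor $\sqrt n$ from the straight-line-complexity bound on the number of trust-region iterations.

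*Key words:* Linear programming, semidefinite programming, path-following algorithm, containing ellipsoids, optimal partition.

## 1. Introduction

The ellipsoid method measures its progress by volume, and interior methods measure theirs by the duality gap. Todd [14] found ellipsoids containing the optimal dual solutions in Karmarkar's algorithm. Ye and Todd [15] constructed primal-dual containing ellipsoids along the central path, showed that their volumes fall by a factor $2^{-\Omega(\sqrt n)}$ per iteration, and used them to test variables for membership in the optimal basis.

On the central path, however, that volume is a constant times the $n$th power of the gap. It therefore gives the usual iteration bound, whatever the size of the solution set. This leaves open whether path-following can profit from a large solution set, as the ellipsoid method does.

In this paper we show that it can. With $\Lambda$ and $J$ as above, and under the hypotheses of Theorem 4, the comparison is as follows. The notation $\tilde O$ hides powers of $\ln n$.

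| Method | Number of steps |
|---|---|
| Ellipsoid method [9] | $O(m\Lambda)$ |
| Center-of-gravity method [9] | $O(\Lambda)$ |
| Barriers of Lee and Sidford [7] (linear) and Song and Zhang [13] (semidefinite) | $\tilde O(\sqrt m\,J)$ |
| Theorem 4 | $\tilde O(\sqrt{\Lambda J}+J)$ |

Since $\Lambda\le mJ$, we recover the third line, by a short and deterministic argument. Our bound improves on all three lines when $J\ll\Lambda\ll mJ$. For example, $\Lambda=m$ and $J=\sqrt m$ give $m^{3/4}$ instead of $m$. The number of variables enters only through $J$, and in the Gaussian form of the result (Theorem 3) it does not enter at all.

Several ingredients are borrowed. Nesterov and Nemirovski [11] bounded the length of a central path by the geometric mean of the growth of the barrier and the growth of the logarithm of the path parameter. Our count is a discrete form of their argument. Our penalty follows the Lewis-weight construction of [7], which softens the inscribed-ellipsoid problem of [3]; a matrix version of that construction appears in [13]. The update of the ellipsoid is a natural-gradient step of the kind used in Gaussian variational inference [4]. What is new is a potential function that can be followed with simple steps and is bounded by the logarithmic volume, with no additive term of order $m$.

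When the optimal solution of a linear program is unique, $\Lambda$ is asymptotically of order $mJ$, and a different volume is the relevant one. In Section 4 we return to the ellipsoids of [15] and charge the trust-region algorithm of Lan, Monteiro and Tsuchiya [6] only for the shrinkage of one axis from each complementary pair. Allamigeon, Dadush, Loho, Natura and Végh [1] bounded its number of iterations by $O(\sqrt n\ln n\sum_i\mathrm{SLC}_i)$, where $\mathrm{SLC}_i$ is the straight-line complexity of the $i$th variable. We obtain $O(\ln n\sum_i\mathrm{SLC}_i)$.

All our bounds count steps in exact arithmetic. We make no claim about total running time.

## 2. A path-following algorithm in the space of ellipsoids

We consider the problem

$$\text{SDP:}\qquad \text{minimize } b^Ty\quad\text{subject to}\quad S(y)=A_0-\mathcal A(y)\succeq0,\qquad \mathcal A(y)=\sum_{j=1}^m y_jA_j,$$

where the $A_j$ are symmetric matrices of order $n\ge2$. Linear programs are the diagonal case, and convex quadratic programs take this form through a Schur complement. Let $P$ be the feasible set. The unmarked norm is the Euclidean or spectral norm, and $\|v\|_N^2=v^TNv$. Until Theorem 4 we assume that $b\neq0$ and

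$$A_0\succ0,\qquad \sum_j\big(A_0^{-1/2}A_jA_0^{-1/2}\big)^2\preceq 8I. \tag{1}$$

For a linear program, (1) says that the origin is feasible and at distance at least $8^{-1/2}$ from every constraint hyperplane.

Let $q=\lceil c_0\ln n\rceil$. We write $a\lesssim a'$ if $a\le q^Ca'$ for an absolute constant $C$, and $a\asymp a'$ if this holds in both directions. The absolute constant $c_0$ is chosen last. It is large enough that $q\geq16$, and that $n^22^{-q}$ is below each of the finitely many negative powers of $q$ that we use.

A *state* is a pair $w=(y,M)$ with $S=S(y)\succ0$ and $M=LL^T\succ0$. It represents the ellipsoid $E(w)=\{y+v:\|v\|_{M^{-1}}\le1\}$. With $e_j$ the $j$th unit vector, put

$$K(v)=S^{-1/2}\mathcal A(v)S^{-1/2},\qquad F_j=K(Le_j)/\sqrt q,$$
$$R=\sum_jF_j^2,\qquad W=R^q+\sum_jF_jR^{q-1}F_j .$$

The potential function is

$$\phi(w)=\tfrac12\big(\|y\|^2+\operatorname{tr}M-\ln\det M-m\big)+\tfrac1{2q}\operatorname{tr}R^q\ \ge0,$$

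and we set $\phi_t(w)=\phi(w)+t\,b^Ty$. The first term of $\phi$ is the relative entropy of the normal distribution with mean $y$ and covariance $M$ with respect to the standard one. The second term penalizes ellipsoids that reach too far towards the boundary of $P$.

Define a vector $g$ and symmetric matrices $H,N,G$ by

$$g^Tv=(y+tb)^Tv+\tfrac12\operatorname{tr}WK(v),\qquad v^THv=\|v\|^2+\tfrac1q\operatorname{tr}R^{q-1}K(v)^2,$$
$$v^TNv=\|v\|^2+\operatorname{tr}WK(v)^2,\qquad G=L^THL-I .$$

Proximity to the path is measured by

$$\delta_t(w)^2=g^TN^{-1}g+\tfrac14\|G\|_F^2 .$$

Neither $\phi$ nor $g,H,N,\delta_t$ depends on the choice of $L$. For constraints $a_i^Ty\le c_i$ with slacks $s_i$, the matrix $R$ is diagonal with entries $a_i^TMa_i/(qs_i^2)$. In that case $H$ and $N$ are ordinary weighted normal matrices plus the identity.

The parameters $\theta,\beta,\beta'\gtrsim1$ below are fixed in the proofs.

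**Algorithm.** Set $w^0=(0,I)$ and $t_0=0$;
**for** $k=0,1,2,\dots$ **do**
**begin**
 let $w=w^k$ and $t=t_{k+1}=t_k+\beta/\|b\|_{N^{-1}}$;
 **while** $\delta_t(w)>\beta'$ **do** the *Newton step*
$$y\leftarrow y-\theta N^{-1}g,\qquad M^{-1}\leftarrow(1-\theta)M^{-1}+\theta H; \tag{2}$$
 let $w^{k+1}=w$;
**end.**

A Newton step forms $g$, $H$ and $N$ at the current state and inverts two matrices of order $m$.

**Theorem 1.** *Assume (1). The algorithm is well defined, and each iteration takes $\lesssim1$ Newton steps. There is an $\omega\le1$ with $\omega\gtrsim1$ such that, for all $k$,*

$$\phi_{t_k}(w^k)\le\inf\phi_{t_k}+\omega/4,\qquad b^Ty^{k+1}<b^Ty^k,\qquad \phi(w^{k+1})\ge\phi(w^k)-\omega/4. \tag{3}$$

*If $k\ge1$ and $t_{k+1}<2t_k$, then*

$$\big(\phi(w^{k+1})-\phi(w^k)\big)\ln(t_{k+1}/t_k)\ge\omega/8. \tag{4}$$

We shall see that $\phi$ is essentially the negative logarithmic volume of $E(w)$. Thus (4) says that an iteration which gains little in the path parameter gains much in volume.

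The proof needs three lemmas. A *direction* at $w$ is a pair $(v,D)$ with $D$ symmetric of order $m$. Its norm and its curve are

$$\|(v,D)\|_w^2=v^TNv+\|D\|_F^2,\qquad w(\alpha)=(y+\alpha v,\ Le^{\alpha D}L^T).$$

Any two states are joined by such a curve. If we use the factor $Le^{\alpha D/2}$ at $w(\alpha)$, the curve continues from there in the same direction $(v,D)$. Write $\varphi(\alpha)=\phi_t(w(\alpha))$.

**Lemma 1.** *We have*

$$\varphi'(0)=g^Tv+\tfrac12\operatorname{tr}GD,\qquad \varphi''(0)\asymp v^TNv+\operatorname{tr}(L^THLD^2).$$

*In particular, $\varphi$ is convex, and $\delta_t(w)$ is the dual norm of the derivative of $\phi_t$.*

**Proof.** Let $F=[F_1\cdots F_m]$ and $T=\begin{pmatrix}0&F\\F^T&0\end{pmatrix}$. Then $T$ has rank at most $2n$, $\|T\|^2=\|R\|$, and the penalty equals $\frac1{4q}\operatorname{tr}T^{2q}$. For $X$ of order $n$ and $D$ of order $m$, define the commuting matrices $\tilde X=I_{m+1}\otimes X$ and $\hat D=\operatorname{diag}(0,D\otimes I_n)$. Since $T^{2q}=\operatorname{diag}(R^q,F^TR^{q-1}F)$,

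$$\operatorname{tr}\tilde XT^{2q}=\operatorname{tr}XW,\qquad \operatorname{tr}\hat DT^{2q}=\operatorname{tr}DL^T(H-I)L. \tag{5}$$

Write $K=K(v)$ and $U=(I-\alpha K)^{-1/2}$. The slack matrix at $w(\alpha)$ is $S^{1/2}U^{-2}S^{1/2}$. Up to an orthogonal change of basis, moving to $w(\alpha)$ therefore replaces $K(u)$ by $UK(u)U$, and $T$ by

$$T(\alpha)=e^{Z(\alpha)/2}\,T\,e^{Z(\alpha)/2},\qquad Z(\alpha)=\alpha\hat D-\ln(I-\alpha\tilde K). \tag{6}$$

Put $Z=Z'(0)=\hat D+\tilde K$. The first derivative of the penalty is $\frac12\operatorname{tr}ZT^{2q}$, which together with (5) gives the formula for $\varphi'(0)$. Differentiating once more,

$$\varphi''(0)=\|v\|^2+\tfrac12\operatorname{tr}(L^TLD^2)+\tfrac12\operatorname{tr}WK^2+\tfrac12\mathcal Q(Z),$$

where $\mathcal Q(Z)=\sum_{j=0}^{2q-1}\operatorname{tr}ZT^jZT^{2q-j}$. In an eigenbasis of $T$, with eigenvalues $\lambda_i$,

$$\mathcal Q(Z)=\tfrac12\sum_{i,l}Z_{il}^2(\lambda_i+\lambda_l)^2\sum_{j=0}^{q-1}\lambda_i^{2j}\lambda_l^{2q-2-2j}.$$

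So $\mathcal Q$ is a positive semidefinite quadratic form. In the same basis, the weighted arithmetic-geometric mean inequality gives, for any symmetric $Z$ and $T$,

$$|\operatorname{tr}ZT^jZT^{2p-j}|\le\|ZT^p\|_F^2\qquad(0\le j\le2p). \tag{7}$$

Let $a=\operatorname{tr}WK^2=\|\tilde KT^q\|_F^2$ and $d=\|\hat DT^q\|_F^2$. By (7), $\mathcal Q(\tilde K)\le2qa$ and $\mathcal Q(Z)\le4q(a+d)$.

In $\mathcal Q(\hat D)$ the terms with odd $j$ vanish, because odd powers of $T$ have zero diagonal blocks. The other terms are nonnegative. Hence

$$d\le\mathcal Q(\hat D)\le2\mathcal Q(Z)+4qa .$$

It follows that $a+\mathcal Q(Z)\asymp a+d$. Finally, $d+\operatorname{tr}(L^TLD^2)=\operatorname{tr}(L^THLD^2)$ by (5). □

The next lemma says that the curvature changes slowly near the path.

**Lemma 2.** *Suppose that $\|G\|\le\frac12$. Then*

$$\|K(u)\|\le\sqrt{2q}\,\|u\|_{M^{-1}}\ \text{ for all }u,\qquad M^{-1}\preceq4N. \tag{8}$$

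*There is an $r_0\gtrsim1$ such that, if $r=\|(v,D)\|_w\le r_0$, then $w(\alpha)$ is a state and $\varphi''(\alpha)\asymp r^2$ for $0\le\alpha\le1$.*

**Proof.** The matrix $L^T(H-I)L$ is the Gram matrix of the matrices $R^{(q-1)/2}F_j$. It has trace $\operatorname{tr}R^q$, rank at most $n^2$, and norm at most $\frac32$. Hence $\|R\|\le2$. Since $K(Lh)=\sqrt q\,F(h\otimes I)$, the first part of (8) follows.

Splitting the eigenvalues of $T$ at absolute value $\frac12$ gives, for any $X$,

$$\|XT^{q-1}\|_F\le2\|XT^q\|_F+\sqrt{2n}\,2^{1-q}\|X\|\le2\|XT^q\|_F+\tfrac14\|X\|. \tag{9}$$

Write $K_u=K(u)$ and $\bar K_u=\operatorname{diag}(K_u,0)$. Then

$$u^T(N-I)u=\|\tilde K_uT^q\|_F^2,\qquad u^T(H-I)u=\tfrac1q\|\bar K_uT^{q-1}\|_F^2. \tag{10}$$

Applying (9) to $\bar K_u$ gives $\frac12M^{-1}\preceq H\preceq N+\frac14M^{-1}$, which completes the proof of (8).

Now let $r$ be at most a sufficiently high negative power of $q$. By (8), $\|K\|\lesssim r$, so the curve consists of states. Let $p$ be $q-1$ or $q$. We have $Z'(\alpha)=\hat D+(I-\alpha\tilde K)^{-1}\tilde K$, so (5) and (9) give

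$$\|Z'(\alpha)\|\lesssim r,\qquad \|Z'(\alpha)T^p\|_F\lesssim r .$$

By (6), the derivative of $T(\alpha)^p$ is a combination of the matrices $T(\alpha)^jZ'(\alpha)T(\alpha)^{p-j}$ with nonnegative coefficients of sum $p$. By (7), its Frobenius norm is at most

$$p\,\|Z'(\alpha)T(\alpha)^p\|_F\lesssim r\big(1+\|T(\alpha)^p-T^p\|_F\big).$$

Gronwall's inequality yields $\|T(\alpha)^p-T^p\|_F\lesssim r$. Also $\|U-I\|\lesssim r$ and $\|(\tilde U-I)T^p\|_F\lesssim\|\tilde KT^p\|_F\lesssim r$. Thus $\|\tilde UT(\alpha)^p-T^p\|_F\lesssim r$, and for any $X$,

$$\Big|\,\|\tilde UX\tilde UT(\alpha)^p\|_F-\|XT^p\|_F\Big|\lesssim r\big(\|XT^p\|_F+\|X\|\big).$$

Apply this to the two expressions in (10), and use (8). The relative change in $N$ is $\lesssim r$, and so is the norm of the change in $L^THL$. For small $r_0$, the matrix $N$ therefore stays within a factor 2 along the curve, and $\|G\|\le\frac34$ there. Lemma 1, applied at $w(\alpha)$, finishes the proof. □

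Write $\Delta_t(w)=\phi_t(w)-\inf\phi_t$.

**Lemma 3.** *There are $\theta,\eta,c\in(0,1)$, all $\gtrsim1$, with the following property. If $\delta=\delta_t(w)\le\eta$, then*

$$c\delta^2\le\Delta_t(w)\le\delta^2/c,$$

*and the step (2) follows a curve along which $\phi_t$ is nonincreasing and falls by at least $\theta\delta^2/2$.*

**Proof.** Take $\eta\le1/(12\sqrt q)$. Then $\|G\|\le2\delta\le\frac12$, so Lemma 2 applies.

Along a direction of unit norm, $\varphi''\ge c_1\gtrsim1$ on $[0,r_0]$. If $\eta\le c_1r_0$, then $\varphi'(r_0)\ge0$. By convexity, $\varphi\ge\varphi(0)-\delta^2/(2c_1)$ for all admissible $\alpha\geq0$. Every state lies on such a curve, so this bounds $\Delta_t(w)$ from above.

The step (2) has direction $v=-\theta N^{-1}g$ and $D=-\ln(I+\theta G)$. Here $\operatorname{tr}GD\le-\frac\theta2\|G\|_F^2$ and $\|D\|_F\le2\theta\|G\|_F$. Hence

$$\varphi'(0)\le-\theta\delta^2,\qquad \|(v,D)\|_w\le4\theta\delta .$$

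If $\theta$ is a sufficiently high negative power of $q$, Lemma 2 gives $\varphi'\le-\theta\delta^2/2$ on $[0,1]$. This also bounds $\Delta_t(w)$ from below. □

**Proof of Theorem 1.** Set $\beta=c\eta/4$, $\beta'=c\beta/4$ and $\omega=c\beta^2/4$.

At $w^0$, assumption (1) gives $R\preceq\frac12I$. There $G$ is positive semidefinite with trace $\operatorname{tr}R^q$. By the Cauchy–Schwarz inequality, $g^TN^{-1}g\le\frac14\operatorname{tr}W=\frac12\operatorname{tr}R^q$. Hence $\delta_0(w^0)^2\le n2^{-q}\le\beta'^2$.

Suppose inductively that $\delta_{t_k}(w^k)\le\beta'$. Raising $t$ changes $g$ by a vector of $N^{-1}$-norm $\beta$, so $\beta/2\le\delta_{t_{k+1}}(w^k)\le2\beta$. By Lemma 3,

$$\Delta_{t_k}(w^k)\le\omega/4,\qquad \omega\le\Delta_{t_{k+1}}(w^k)<c\eta^2. \tag{11}$$

Along the curves of the ensuing Newton steps, $\Delta_{t_{k+1}}$ does not increase and $\delta_{t_{k+1}}$ is continuous. The latter can never reach $\eta$, because that would force $\Delta_{t_{k+1}}\ge c\eta^2$. So Lemma 3 applies to every step, and each step multiplies $\Delta_{t_{k+1}}$ by at most $1-c\theta/2$. The inner loop therefore ends after $\lesssim1$ steps.

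From (11), used for $k$ and $k+1$,

$$\phi_{t_{k+1}}(w^k)-\phi_{t_{k+1}}(w^{k+1})\ge\tfrac34\omega,\qquad \phi_{t_k}(w^{k+1})-\phi_{t_k}(w^k)\ge-\tfrac14\omega .$$

Adding these gives $(t_{k+1}-t_k)(b^Ty^k-b^Ty^{k+1})\ge\omega/2$. Substituting this in the second inequality, we obtain

$$\phi(w^{k+1})-\phi(w^k)\ge\frac\omega2\cdot\frac{t_k}{t_{k+1}-t_k}-\frac\omega4 .$$

This proves (3). If $u=(t_{k+1}-t_k)/t_k<1$, the right side is at least $\omega/(4u)$, while $\ln(1+u)\ge u/2$. This proves (4). □

## 3. Containing ellipsoids and the volume bound

Let $E^k=E(w^k)$, let $\mathcal B$ be the unit ball, and let $V$ denote volume. At an iterate, $\operatorname{tr}M+\operatorname{tr}R^q=\operatorname{tr}L^THL\le\frac32m$. Hence

$$\Big|\,\phi(w^k)-\ln\frac{V(\mathcal B)}{V(E^k)}-\tfrac12\|y^k\|^2\Big|\le\tfrac12m .$$

By (8), shrinking $E^k$ by the factor $\sqrt{2q}$ about its center puts it inside $P$. In the other direction, a fixed dilation of $E^k$ contains all optimal solutions of a given norm.

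**Theorem 2.** *Assume (1), and let $w^k=(y,M)$. If $y'\in P$ and $b^Ty'\le b^Ty$, then*

$$\|y'-y\|_{M^{-1}}\le12\sqrt q\,\big(\|y'\|^2+6m\big).$$

**Proof.** Let $v=y'-y$ and $K=K(v)$. Feasibility of $y'$ means $K\preceq I$, so $|K|\preceq2I-K$. We have $b^Tv\le0$, $2y^Tv\le\|y'\|^2-\|v\|^2$ and $\operatorname{tr}W=2\operatorname{tr}R^q\le3m$. The definition of $g$ then gives

$$\|v\|^2+\operatorname{tr}W|K|\le\|y'\|^2+6m+2\beta'\|v\|_N .$$

By (8), $\|K\|\le\sqrt{8q}\,\|v\|_N$. If $\|v\|_N\ge1$, it follows that

$$\|v\|_N^2\le\sqrt{8q}\,\|v\|_N\big(\|v\|^2+\operatorname{tr}W|K|\big).$$

Since $2\sqrt{8q}\,\beta'\le\frac12$, we get $\|v\|_N\le2\sqrt{8q}\,(\|y'\|^2+6m)$. This also holds if $\|v\|_N<1$. Now use $M^{-1}\preceq4N$. □

We next show that the potential need not grow beyond the logarithmic measure of the set that we are trying to reach. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and let $P_z=\{y\in P:b^Ty\le z\}$.

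We use the following theorem of Klartag [5]. If $\xi$ is a log-concave random vector in $\mathbb R^d$ with mean zero and identity covariance, then

$$\operatorname{Var}f(\xi)\le C_P\,\mathbb E\|\nabla f(\xi)\|^2$$

for every smooth $f$, where $C_P=O(\ln2d)$.

**Lemma 4.** *If $\gamma(P_z)=e^{-\Lambda}>0$, there is a state $\bar w=(\bar y,\bar M)$ with $b^T\bar y\le z$ and $\phi(\bar w)\le\Lambda+1$.*

**Proof.** Let $Y$ have the distribution $\gamma$ conditioned on $P_z$, and let $\bar y$ and $\bar M$ be its mean and covariance. Then $\bar M\succ0$, $b^T\bar y\le z$, and $\bar y$ is interior to $P$. As $A_0\succ0$, this implies $S(\bar y)\succ0$.

The relative entropy of $Y$ with respect to $\gamma$ is $\Lambda$. Among distributions with given mean and covariance, the normal one has the largest entropy. So the first term of $\phi(\bar w)$ is at most $\Lambda$. It remains to show that $\|R\|\le\frac12$ at $\bar w$, for then the penalty is at most $n2^{-q}\le1$.

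The random matrix $X=K(Y-\bar y)$ is log-concave and satisfies

$$X\preceq I,\qquad \mathbb EX=0,\qquad \mathbb EX^2=qR .$$

We may assume $R\ne0$. Write $X=\sum_j\xi_jX_j$, with $\xi$ as in Klartag's theorem and $d\le n^2$. Then $\sum_jX_j^2=qR$.

Let $u$ be a unit eigenvector of $qR$ for its largest eigenvalue $\sigma^2$. The $j$th partial derivative of $X^2u$ is $X_jXu+XX_ju$, and

$$\mathbb E\sum_j\|X_jXu\|^2\le\sigma^4,\qquad \mathbb E\sum_j\|XX_ju\|^2\le\sigma^4 .$$

Applying Klartag's theorem to each coordinate of $X^2u$ gives $\mathbb E\,u^TX^4u\le(1+4C_P)\sigma^4$. Also $\mathbb E\,u^T|X|u\le2$, because $|X|\preceq2I-X$. Hölder's inequality for the averaged spectral measure of $X$ at $u$ now yields

$$\sigma^6=(\mathbb E\,u^TX^2u)^3\le(\mathbb E\,u^T|X|u)^2\;\mathbb E\,u^TX^4u\le4(1+4C_P)\sigma^4 .$$

Thus $\sigma^2\le4+16C_P\le q/2$, provided $c_0$ is large. □

Together with Theorem 1, this gives a bound in which the dimension does not appear.

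**Theorem 3.** *Assume (1). Let $z$ be any number with $\gamma(P_z)=e^{-\Lambda}>0$. Let $0<\varepsilon\le1$ and $J=\ln((\Lambda+3)/\varepsilon)$. After*

$$(\sqrt{\Lambda J}+J)\ln^{O(1)}n$$

*Newton steps, every iterate is feasible and satisfies $b^Ty^k\le z+\varepsilon\|b\|$. The algorithm uses none of $z$, $\Lambda$, $\varepsilon$.*

**Proof.** Suppose that $k\ge1$ and $b^Ty^k>z+\varepsilon\|b\|$. Comparing $w^k$ with $\bar w$ by means of (3), we get

$$\phi(w^k)+t_k\varepsilon\|b\|\le\Lambda+2 .$$

Since $N\succeq I$, we have $t_1\ge\beta/\|b\|$. Hence $\phi(w^k)\le\Lambda+2$ and $\ln(t_k/t_1)\lesssim J$.

Among iterations $1,\dots,k-1$, let $k_1$ be the number that at least double $t$, and let $k_2$ be the number of the others. Then $k_1\lesssim J$. By (3) and $\phi\ge0$, the other iterations raise $\phi$ by at most $\Lambda+2+k_1$ in total. By (4) and the Cauchy–Schwarz inequality,

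$$k_2\sqrt{\omega/8}\le\sqrt{(\Lambda+2+k_1)\ln(t_k/t_1)}\lesssim\sqrt{(\Lambda+J)J}.$$

Each iteration takes $\lesssim1$ Newton steps. □

We now drop assumption (1) and pass to the setting of the ellipsoid method. Let $z^*$ be the optimal value. Call $y$ an *$\varepsilon$-solution* if $S(y)\succeq-\varepsilon I$ and $b^Ty\le z^*+\varepsilon$.

**Theorem 4.** *Suppose that $\|b\|\le1$, that $\|\mathcal A(v)\|\le\|v\|$ for all $v$, and that SDP has an optimal solution in $\mathcal B$. Let $0<\varepsilon\le\frac12$ and $J=\ln(2m/\varepsilon)$. Let the $\varepsilon$-solutions in $\mathcal B$ form a set $\Omega$ of volume $e^{-\Lambda}V(\mathcal B)$. Then $\Lambda\le mJ$. Applied to an explicit auxiliary problem, the algorithm yields a $2\varepsilon$-solution at every iterate after the first*

$$(\sqrt{\Lambda J}+J)\ln^{O(1)}n$$

*Newton steps. It needs neither $\Lambda$ nor $z^*$.*

**Proof.** Let $y^*\in\mathcal B$ be optimal. The ball of radius $\varepsilon/2$ about $(1-\varepsilon/2)y^*$ lies in $\Omega$, so $\Lambda\le m\ln(2/\varepsilon)$. Also $A_0\succeq\mathcal A(y^*)\succeq-I$.

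Introduce variables $(u,\xi)\in\mathbb R^{m+1}$. Put $y=u/\sqrt m$, $\tau=2(1+\xi)$ and $\kappa=1+3/\varepsilon$. The auxiliary problem is to minimize $b^Ty+\kappa\tau$ subject to

$$\operatorname{diag}\big(S(y)+(\varepsilon+\tau)I,\ \ b^Ty+1+\tau,\ \ \tau\big)\succeq0 .$$

At the origin this matrix is $\succeq I$. The coefficient of each $u_j$ has norm at most $m^{-1/2}$, and the coefficient of $\xi$ is $2I$. So (1) holds.

The level set at $z^*+\frac32\varepsilon$ contains all points with $y\in\Omega$ and $0\le\tau\le\varepsilon/(2\kappa)$. The condition on $\tau$ has Gaussian probability at least a constant times $\varepsilon^2$. On $\sqrt m\,\mathcal B$ the Gaussian density is at least $(2\pi e)^{-m/2}$, so Stirling's formula gives

$$\gamma(\sqrt m\,\Omega)\ge e^{-\Lambda}\,\frac{(m/2e)^{m/2}}{\Gamma(m/2+1)}\ge e^{-\Lambda-O(J)} .$$

The level set thus has Gaussian measure at least $e^{-\Lambda-O(J)}$.

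Apply Theorem 3 with accuracy $\varepsilon/(2+4\kappa)$. Its logarithmic parameter is $O(J)$, because $\Lambda\le mJ$. After the stated number of steps,

$$b^Ty+\kappa\tau\le z^*+2\varepsilon .$$

Since $b^Ty\ge-1-\tau$ and $z^*\le1$, we have $(\kappa-1)\tau\le3$. Hence $0\le\tau\le\varepsilon$, and $y$ is a $2\varepsilon$-solution. □

Theorem 4 bounds the time at which a solution is produced. The solution can be recognized at once if $z^*$ is known, as in a feasibility problem. We do not claim a certificate of optimality within the same bound.

The bound is best possible, up to logarithms, for methods that change an ellipsoid by bounded steps. Take $b=0$, the constraints $y_1=\dots=y_d=0$, and $\varepsilon\le1/m$. Then $\Lambda\le d\ln(1/\varepsilon)$, and Theorem 4 gives $\tilde O(\sqrt d\ln(1/\varepsilon))$ steps. Replacing $LL^T$ by $Le^DL^T$ with $\|D\|_F\le1$ lowers the logarithmic determinant of the leading $d\times d$ block by at most $\sqrt d$, by eigenvalue interlacing. So at least $2\sqrt d\ln(1/\varepsilon)$ such steps are needed to turn $\mathcal B$ into an ellipsoid of $\varepsilon$-solutions.

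## 4. A volume bound for identifying the optimal partition

In this section we start afresh with the linear program

$$\text{LP:}\qquad\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

which has $n$ variables and dual slack vector $s=c-A^Ty$. We assume that the primal and dual are strictly feasible. Products and quotients of vectors are taken componentwise, and $e$ is the vector of ones. Let $z(\mu)=(x(\mu),s(\mu))$ be the central path. Any two pairs satisfying the equality constraints obey

$$(x-x')^T(s-s')=0. \tag{12}$$

At $z(\mu)$, the containing ellipsoid of [15] has semi-axes $nx_i(\mu)$ and $ns_i(\mu)$. For a partition $\pi=(B,N)$ of the indices, let $z_\pi$ have components $x_i$ for $i\in B$ and $s_i$ for $i\in N$. Let $z_{\bar\pi}$ have the complementary components. Up to a constant,

$$\Psi_\pi(\mu)=\sum_i\ln z_\pi(\mu)_i$$

is the logarithmic volume of the projection of the ellipsoid onto the coordinates $z_\pi$.

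Let $h(r)=r-1-\ln r$. We use two elementary facts: $h(r)\le(r-1)^2$ for $|r-1|\le\frac12$, and

$$\sum_ih(r_i)\le\eta^2<\tfrac14\quad\Longrightarrow\quad\|r-e\|\le2\eta. \tag{13}$$

**Lemma 5.** *If $0<\mu'<\mu$ and $r=z_\pi(\mu')/z_\pi(\mu)$, then*

$$\sum_ih(r_i)\le\Psi_\pi(\mu)-\Psi_\pi(\mu').$$

**Proof.** Put $\lambda=\mu'/\mu$. Equation (12) reads $\sum_i(r_i+\lambda/r_i)=n(1+\lambda)$. Hence

$$\sum_ih(r_i)+\lambda\sum_ih(1/r_i)=(1-\lambda)\big(\Psi_\pi(\mu)-\Psi_\pi(\mu')\big),$$

and $h\ge0$. □

Thus every one of these projections shrinks monotonically along the path. Define

$$\mathcal V=\inf\sum_{j=1}^p\big(1+\Psi_{\pi_j}(\mu_{j-1})-\Psi_{\pi_j}(\mu_j)\big).$$

The infimum is over all subdivisions $\mu_0>\mu_1>\dots>\mu_p=0$ and all partitions $\pi_1,\dots,\pi_p$, and $\Psi_\pi(0)$ is understood as a limit. Taking $p=1$ and the optimal partition shows that $\mathcal V$ is finite.

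The following is a version of the trust-region algorithm of [6]. Let $\eta=10^{-3}$.

**Algorithm.** Given a strictly feasible pair $z$ and $\mu=\mu_0$ with $\|xs/\mu-e\|\le\eta$;
**repeat**

1. Compute the affine-scaling direction $\Delta z$, which preserves the equality constraints and satisfies $s\Delta x+x\Delta s=-xs$. Let $B=\{i:|\Delta x_i/x_i|<\frac12\}$ and $\pi=(B,N)$.
2. Among pairs $\hat z$ that satisfy the equality constraints, $\|\hat x_B/x_B-e\|\le\frac1{20}$ and $\|\hat s_N/s_N-e\|\le\frac1{20}$, find one minimizing $\rho=\|\hat z_{\bar\pi}/z_{\bar\pi}\|$. If $\rho=0$, **stop** and return $\hat z$.
3. Let $\lambda$ be the least number in $[\frac12,1]$ with $(1-\lambda)^2\|\Delta x\Delta s\|\le\lambda\mu/8$. If $20\rho\ge\lambda$, replace $z$ by $z+(1-\lambda)\Delta z$. Otherwise set $\lambda=20\rho$ and replace $z$ by $\lambda z+(1-\lambda)\hat z$.
4. Replace $\mu$ by $\lambda\mu$, and take two Newton steps towards $z(\mu)$.

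Step 2 separates into the primal and dual trust-region problems of [6]. Dadush, Ma, Natura and Végh [2] analyze that algorithm relative to the narrow neighborhood and implement its step in strongly polynomial time. We use neither result, and we count iterations only.

The proximity condition is maintained. After the affine-scaling move, the products are $\lambda xs+(1-\lambda)^2\Delta x\Delta s$, and the pair remains positive by continuity. After the other move, the new values of $z_\pi$ and $z_{\bar\pi}/\lambda$, divided by the old values of $z_\pi$ and $z_{\bar\pi}$, are within $\frac1{10}$ and $\frac1{20}$ of $e$. In both cases the new pair satisfies $\|xs/\mu-e\|\le\frac14$ for the new $\mu$. A Newton step preserves strict feasibility and reduces such an error $\delta$ to at most $2^{-3/2}\delta^2/(1-\delta)$ [10]. Two steps therefore restore the bound $\eta$.

**Lemma 6.** *Suppose that $0<\mu'<\mu$ and $\Psi_\pi(\mu)-\Psi_\pi(\mu')\le\eta^2$ for some partition $\pi$. Then the iteration at $\mu$ either stops or reaches a parameter at most $\mu'$.*

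**Proof.** By (12), the $2n$ components $r_i$ of $z/z(\mu)$ satisfy

$$\sum_ih(r_i)=\sum_ih(x_is_i/\mu)\le\eta^2 .$$

Put $\lambda'=\mu'/\mu$, $\alpha=1-\lambda'$ and $z'=z(\mu')$. From (13) and Lemma 5,

$$z'_\pi/z_\pi=e+u,\qquad z'_{\bar\pi}/z_{\bar\pi}=\lambda'(e+u'),\qquad\|u\|,\|u'\|\le5\eta .$$

The pair $\tilde z=(z'-\lambda'z)/\alpha$ satisfies the equality constraints, and

$$\tilde z_\pi/z_\pi=e+u/\alpha,\qquad\tilde z_{\bar\pi}/z_{\bar\pi}=\lambda'u'/\alpha. \tag{14}$$

Let $z^a=z+\Delta z$. Since $x^a/x+s^a/s=e$,

$$(\tilde x-x^a)/x+(\tilde s-s^a)/s=(u+\lambda'u')/\alpha .$$

By (12), the two terms on the left are orthogonal with respect to the weights $x_is_i/\mu\in[1-\eta,1+\eta]$. So $\|(\tilde z-z^a)/z\|\le11\eta/\alpha$. By (14), the vector $v=\Delta z_\pi/z_\pi$ then satisfies $\|v\|\le16\eta/\alpha$. Note also that $\Delta z_{\bar\pi}/z_{\bar\pi}=-e-v$.

If $\lambda'\ge\frac12$, then

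$$\alpha^2\|\Delta x\Delta s\|\le(1+\eta)\mu\,\alpha^2\big(\|v\|+\|v\|^2\big)\le\mu/16\le\lambda'\mu/8 ,$$

so Step 3 gives $\lambda\le\lambda'$.

If $\lambda'<\frac12$, then $\|v\|\le32\eta<\frac12$, so Step 1 finds exactly the partition $\pi$. By (14), $\tilde z$ is admissible in Step 2, and $\rho\le10\eta\lambda'$. Hence $20\rho\le\lambda'$. □

We can now bound the time to identification.

**Theorem 5.** *For a strictly feasible primal-dual pair of linear programs, started with $\|xs/\mu_0-e\|\le\eta$, the algorithm stops after $O(\mathcal V)$ iterations. It returns a strictly complementary optimal pair, and hence the optimal partition.*

**Proof.** Fix a subdivision and partitions for which the sum defining $\mathcal V$ is finite. Consider an iteration that starts with $\mu\in(\mu_j,\mu_{j-1}]$ and does not stop. By Lemmas 5 and 6, it either leaves this interval or lowers $\Psi_{\pi_j}$ by at least $\eta^2$.

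In the last interval, once $\Psi_{\pi_p}(\mu)-\Psi_{\pi_p}(0)\le\eta^2$, Lemma 6 applies to every positive $\mu'<\mu$, so the algorithm stops. The number of iterations is therefore at most $\eta^{-2}\mathcal V$. At termination, $\hat z_{\bar\pi}=0$ and $\hat z_\pi>0$. □

An optimal basis can then be recovered by Megiddo's procedure [8].

To compare Theorem 5 with [1], let $x_i^{\max}(g)$ be the largest value of $x_i$ over the primal feasible points whose objective value is within $g$ of the optimum. This function is nonnegative, nondecreasing and concave. By [1, Lemma 1.2],

$$x_i^{\max}(n\mu)/(2n)\le x_i(\mu)\le x_i^{\max}(n\mu). \tag{15}$$

For $0\le\vartheta<1$, the straight-line complexity $\mathrm{SLC}_i$ is the least number of pieces of a piecewise linear function lying between $(1-\vartheta)x_i^{\max}$ and $x_i^{\max}$ on $[0,n\mu_0]$.

**Corollary.** *Under the hypotheses of Theorem 5, the number of iterations is*

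$$O\Big(\ln\frac{2n}{1-\vartheta}\;\sum_i\mathrm{SLC}_i\Big).$$

**Proof.** Replace each piece by the chord of $x_i^{\max}$ over the same interval. The chord still lies between the two bounds, and it has the form $a+a'g$ with $a,a'\ge0$. Split the interval at the point where $a=a'g$, if there is one.

By (15), on each of the resulting intervals either $x_i(\mu)$ or $s_i(\mu)=\mu/x_i(\mu)$ is constant to within the factor $\Gamma=4n/(1-\vartheta)$. Put $i$ in $B$ in the first case and in $N$ in the second, and take the common refinement over all $i$. This subdivision has at most $2\sum_i\mathrm{SLC}_i$ intervals. The contribution of index $i$ to the volume terms telescopes to at most $\ln\Gamma$ over each of its own intervals. Hence $\mathcal V\le2(1+\ln\Gamma)\sum_i\mathrm{SLC}_i$. □

For $\vartheta=0$, the number $\mathrm{SLC}_i$ is at most the number of pieces of a shadow-vertex simplex path [1, Lemma 1.5]. Each piece of these $n$ paths thus costs $O(\ln n)$ iterations, in comparison to $O(\sqrt n\ln n)$ in [1].

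As an example, suppose that the primal feasible set is a polytope with 0–1 vertices. Then $x_i^{\max}(g)=\min\{1,g/g_i\}$, where $g_i$ is the least optimality gap of a vertex with $x_i=1$, and $x_i^{\max}\equiv1$ if $g_i=0$. So $\mathrm{SLC}_i\le2$, and the optimal partition is found in $O(n\ln n)$ iterations for every real cost vector.
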